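\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{(\arabic{ass})}

\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\A}{\mathsf A}
\renewcommand{\O}{\mathsf O}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\ri}{\operatorname{ri}}

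\begin{document}

\title{Identification Functions with Several Observations:\\ Splines, Moments and Osband's Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A functional without a strict identification function may acquire one if further quantities are reported with it, or if several independent observations may be used. We determine what these two devices achieve together for distortion risk measures and other L-functionals, on convex classes of continuous positive densities that contain a smooth density and are closed under local perturbations. Subject to non-degeneracy conditions, an L-functional with a continuous distortion function can be identified, or elicited, from $k$ reported numbers and $m$ observations if and only if the distortion function is a spline of degree at most $m$ with at most $k-1$ knots. Even without the non-degeneracy conditions, Expected Shortfall alone is neither identifiable nor elicitable from any fixed number of observations. For a general functional on a convex class with a non-degenerate strict identification function in several observations, we prove Osband's principle for all sample sizes at once. For such a functional, the extra observations can be replaced by finitely many extra reports exactly when its level sets are given by polynomial equations in a bounded number of moments.
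\end{abstract}

\noindent\textit{MSC2020 classes:} 62C07; 62G05; 91G70

\section{Introduction and informal statement of main results}

An identification function for a statistical functional $T$ is a function $V(x,y)$ of a forecast and an observation whose expectation under $F$ vanishes at $x=T(F)$. It is strict if the expectation vanishes nowhere else. Such functions supply the moment conditions of Z-estimation and the statistics of calibration tests \citep{NZ17}. \citet{DFZ24} show that, under a richness condition, one strict identification function generates all others through multiplication by a matrix $h(x)$.

Their two leading examples are the pairs (mean, variance) and (quantile, Expected Shortfall). In each pair the first component is an auxiliary report, needed because the second is not identifiable on its own. With independent replicates the mean becomes unnecessary, since $x-(y_1-y_2)^2/2$ identifies the variance. Can the quantile be removed from the second pair in a similar way? More generally, which functionals can be identified from $k$ reports and $m$ observations, and what do their identification functions look like?

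Let $\F$ be a convex class of distributions on an observation domain $\O\subseteq\R^d$. A \emph{kernel of order $m$} is a measurable map $W\colon\O^m\to\R$ that is integrable under $F^{\otimes m}$ for every $F\in\F$. Its mean is denoted by $\bar W(F)=\int W\dd F^{\otimes m}$, and kernels of order zero are constants. All functionals in this paper are point-valued.

\begin{definition}
Let $T\colon\F\to\A\subseteq\R^k$ be a functional.
\begin{enumerate}[label=(\roman*)]
\item A map $V\colon\A\times\O^m\to\R^k$ whose components are kernels for each $x\in\A$ is an \emph{identification function of order $m$} for $T$ if $T(F)=x$ implies $\bar V(x,F)=0$. It is \emph{strict} if the converse implication holds as well.
\item A map $S\colon\A\times\O^m\to\R$ that is a kernel for each $x\in\A$ is a \emph{strictly consistent score of order $m$} for $T$ if $T(F)$ is the unique minimiser of $\bar S(\cdot,F)$ for every $F\in\F$.
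\item $T$ \emph{determines} a functional $\rho$ if $\rho$ is constant on each level set of $T$.
\end{enumerate}
\end{definition}

The least dimension $k$ needed to determine a given functional with $m=1$ is studied by \citet{LPS08} and \citet{FK21}. \citet{CFMW17} introduced scores of higher order and posed the problem of finding all attainable pairs $(k,m)$. They obtained lower bounds on $m$ for finite observation domains from the real algebraic geometry of level sets.

Our main result solves this problem for the \emph{L-functionals}
\begin{equation}\label{eq:L}
\rho(F)=\int_{(0,1)}F^{-1}(u)\,\mu(\mathrm du),\qquad \psi(u)=\mu\big((0,u]\big),
\end{equation}
where $\mu\ne0$ is a finite signed measure on $(0,1)$ and $\psi$ is called the distortion function. They include the spectral risk measures. We work on classes of continuous positive densities that contain a smooth density and are closed under local perturbations. We require the identification function to satisfy a richness condition, or the expected score to be smooth with a non-singular Hessian at a continuously varying minimiser. For continuous $\psi$, Theorem~\ref{thm:spline} then says that, in either sense,
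\begin{equation}\label{eq:informal}
(k,m)\text{ is attainable}\iff \psi\text{ is a spline of degree}\le m\text{ with at most }k-1\text{ knots}.
\end{equation}
The theorem also covers distortion functions with jumps. Thus each knot costs one report and each degree costs one observation, and neither cost can be paid with the other resource. When $\rho$ itself is the only report, no condition on the identification function or the score is needed (Corollary~\ref{cor:direct}).

\begin{exmp}[Risk measures]
Under the conditions just described, \eqref{eq:informal} gives the following table, where $0<\alpha<\beta<1$ and $c>0$.
\begin{center}
\begin{tabular}{lll}
\toprule
Functional & $\psi(u)$ & Attainable $(k,m)$\\
\midrule
Mean & $u$ & all\\
Expected Shortfall (ES) & $\min(u/\alpha,1)$ & $k\ge2$\\
Range Value at Risk & $\min\{(u-\alpha)_+/(\beta-\alpha),1\}$ & $k\ge3$\\
Gini's mean difference & $2u^2-2u$ & $m\ge2$\\
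Linearly weighted tail mean & $1-(1-u/\alpha)_+^2$ & $k\ge2$ and $m\ge2$\\
Exponential spectral measure & $(1-e^{-cu})/(1-e^{-c})$ & none\\
Power distortion & $u^\alpha$ & none\\
\bottomrule
\end{tabular}
\end{center}
\end{exmp}

The earlier results on L-functionals that we know of concern the edges $m=1$ and $k=1$ of \eqref{eq:informal}. For $k=m=1$, \citet{Z16}, \citet{KP16} and \citet{WZ15} show that only means and quantiles occur among spectral or distortion risk measures. For $m=1$, \citet{FZ16} elicit a finite mixture of ES levels jointly with the corresponding quantiles, \citet{FZ21} do the same for Range Value at Risk, and \citet{FK21} prove matching lower bounds for such mixtures. For $k=1$, polynomial distortions give means of kernels; see \citet{HWW25}, who study these functionals and their elicitability from several observations. The lower bounds for $m=1$ use the convexity of level sets, which is lost as soon as $m\ge2$. That identification and elicitation lead to the same answer is also not automatic, as they can differ widely for central moments \citep{J26}.

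Two further results hold for any functional on a convex class with a rich strict identification function $V$ of some order. Theorem~\ref{thm:osband} is Osband's principle in this setting. For each value $x$ there is one kernel $g$ with positive mean such that the kernels, of all orders, with mean zero on $\{T=x\}$ are exactly
\begin{equation}\label{eq:class}
\big\{W \,\big|\, \bar g\,\bar W=\bar h^{\top}\bar V(x,\cdot)\text{ for some vector $h$ of kernels}\big\}.
\end{equation}
Moreover, finitely many of them generate all others without the factor $g$. When $V$ has order one, a description of this type is due to \citet{DFZ24} for $W$ of order one and to \citet{H77} for $W$ of any order. Our proof for non-linear constraints uses a theorem of \citet{ESS19} from commutative algebra. Theorem~\ref{thm:moments} says when such a functional can also be handled with one observation and finitely many reports: its level sets must be given by polynomial equations in a bounded number of moments, and this suffices.

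\begin{exmp}[Variance]
Let $\F$ consist of the non-degenerate distributions on $\R$ with finite variance, and write $M_i(F)=\int y^i\dd F(y)$. The function $V(x,y_1,y_2)=x-(y_1-y_2)^2/2$ is strict and rich. The level sets of the variance are given by $M_2-M_1^2=x$, so the second observation can be exchanged for a second report. By Theorem~\ref{thm:moments}, every such exchange for a functional with a rich strict identification function comes from equations of this kind.
\end{exmp}

\section{Formal statement of main results}

By convexity of $\F$, a kernel is integrable under all products $F_1\otimes\dots\otimes F_m$ of members of $\F$. Its mean $Q=\bar W$ therefore extends to the affine hull $\aff\F$, and it is a polynomial of degree at most $m$ on each finite-dimensional affine subspace. The extension is determined by the values on $\F$. Let $E_0$ be the linear span of $\F-\F$. For $\nu\in E_0$ put
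\[
\partial_\nu Q(F)=DQ(F)[\nu]=\frac{\mathrm d}{\mathrm ds}Q(F+s\nu)\Big|_{s=0}.
\]
By Fubini's theorem, $\partial_\nu Q$ is the mean of a kernel of order $m-1$, and $DQ(F)$ is integration against a kernel of order one. A \emph{polytope} is the convex hull of finitely many members of $\F$, and $\ri$ denotes the relative interior. We use the following assumptions.

\begin{ass}\label{ass:rich}
The identification function $V$ for $T$ is \emph{rich at} every $x\in T(\F)$. This means that, for every $F$ with $T(F)=x$, the origin is an interior point of the convex set
\[
\big\{D\bar V(x,F)[G-F] \,\big|\, G\in\F\big\}\subseteq\R^k,
\]
where the derivative refers to the second argument.
\end{ass}

\begin{ass}\label{ass:score}
The set $\A$ is open and $T$ is continuous on every polytope. For every $F\in\F$, the expected score $\bar S(\cdot,F)$ is twice continuously differentiable with a non-singular Hessian at $T(F)$.
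\end{ass}

\begin{ass}\label{ass:class}
We have $\O=\R$, and every distribution function $F\in\F$ has a continuous positive density, a finite mean and $\int|F^{-1}|\dd|\mu|<\infty$. Some $F_*\in\F$ is infinitely differentiable. If $F\in\F$, $b\in\D:=C_c^\infty(\R)$ and $F'+b'>0$, then $F+b\in\F$.
\end{ass}

For $m=1$ the set in Assumption~\ref{ass:rich} is $\{\bar V(x,G)\mid G\in\F\}$, so richness at $x$ is the condition used by \citet{DFZ24} and \citet{FZ16}. Remark~\ref{rem:needed} shows that some condition like \ref{ass:rich} or \ref{ass:score} is necessary for the dimension $k$ to have any meaning. Assumption~\ref{ass:class} is used only in Section~\ref{sec:L}. It holds, for instance, for the class of all distributions with the properties in its first sentence.

\subsection{L-functionals}\label{sec:L}

We call $\psi$ a \emph{spline of degree at most $m$} with knots $\alpha_1<\dots<\alpha_r$ in $(0,1)$, $r\ge0$, if it equals a polynomial of degree at most $m$ on each of the $r+1$ complementary open intervals, and the polynomials on adjacent intervals differ. Jumps at the knots are allowed. We put $\kappa(\psi)=r$ if all these polynomials are constant, and $\kappa(\psi)=r+1$ otherwise.

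\begin{theorem}\label{thm:spline}
Let $\rho$ be given by \eqref{eq:L}, let $\F$ satisfy Assumption~\ref{ass:class}, and let $k,m\ge1$. The following assertions are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\rho$ is determined by a functional of dimension at most $k$ with a strict identification function of order $m$ satisfying Assumption~\ref{ass:rich}.
\item $\rho$ is determined by a functional of dimension at most $k$ with a strictly consistent score of order $m$ satisfying Assumption~\ref{ass:score}.
\item $\psi$ is a spline of degree at most $m$, and $\kappa(\psi)\le k$.
\end{enumerate}
\end{theorem}

For the lower bounds we work in the affine space $F_*+\D\subseteq\aff\F$, whose finite-dimensional affine subspaces we call \emph{slices}. The set $\F_*=\F\cap(F_*+\D)$ meets every slice in an open set. Each $F\in\F_*$ is a smooth diffeomorphism from $\R$ onto $(0,1)$. A generalised function $\omega$ on $(0,1)$, in the sense of Schwartz, thus has a pull-back $\omega\circ F$, defined by
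\[
\langle\omega\circ F,b\rangle=\langle\omega,(b/F')\circ F^{-1}\rangle,\qquad b\in\D.
\]
Its support and singular support are the preimages under $F$ of those of $\omega$. Derivatives $\psi^{(n)}$ are understood as generalised functions.

\begin{lemma}\label{lem:calc}
The functional $\rho$ is infinitely differentiable on the intersection of $\F_*$ with any slice. If $F$ and $F+b$ belong to $\F_*$, then
\begin{equation}\label{eq:increment}
\rho(F+b)-\rho(F)=\int_\R\big\{\psi(F(t))-\psi(F(t)+b(t))\big\}\dd t.
\end{equation}
Moreover, for all $F\in\F_*$, $b\in\D$ and $n\ge1$,
\begin{equation}\label{eq:derivative}
\frac{\mathrm d^n}{\mathrm ds^n}\rho(F+sb)\Big|_{s=0}=-\big\langle\psi^{(n)}\circ F,\,b^n\big\rangle .
\end{equation}
\end{lemma}

\begin{proof}
As $b$ varies in a finite-dimensional space, $(F+b)^{-1}(u)-F^{-1}(u)$ is jointly smooth in $(b,u)$ and vanishes for $u$ outside a fixed compact subset of $(0,1)$. Integration against $\mu$ gives the smoothness of $\rho$. The same difference equals $\int(\one\{F(t)\ge u\}-\one\{F(t)+b(t)\ge u\})\dd t$, and Fubini's theorem gives \eqref{eq:increment}. The left-hand side of \eqref{eq:derivative} is $\psi'$ applied to the test function $\partial_s^n(F+sb)^{-1}|_{s=0}$. Hence both sides of \eqref{eq:derivative} are continuous in $\psi$ with respect to the convergence of generalised functions. For smooth $\psi$ they agree, by differentiation of \eqref{eq:increment}, and the general case follows by approximation.
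\end{proof}

The next proposition contains the main step. A \emph{polynomial of degree at most $m$} on $F_*+\D$ is a function that is such a polynomial on every slice. It need not come from a kernel.

\begin{proposition}\label{prop:key}
Let $P=(P_1,\dots,P_k)$, $k\ge0$, consist of polynomials of degree at most $m$ on $F_*+\D$. Let $X\subseteq\F_*$ be a non-empty set on which $\rho$ is constant. Suppose that, for every $F\in X$, the map $DP(F)\colon\D\to\R^k$ is onto, and $X$ coincides with $\{P=0\}$ near $F$ in every slice through $F$. Then $\psi$ is a spline of degree at most $m$, and $\kappa(\psi)\le k$.
\end{proposition}

\begin{proof}
Fix $F\in X$.

\emph{Step 1: $\psi$ is a spline.} Suppose that the support of $\psi^{(m+1)}$ contains $N=2km+1$ points. Choose disjoint open intervals $J_1,\dots,J_N$, each meeting the support of $\psi^{(m+1)}\circ F$. Every $b\in C_c^\infty(J_i)$ can be written as $b\chi^m$ with a cut-off function $\chi\in C_c^\infty(J_i)$. By polarisation, the $(m+1)$th powers therefore span $C_c^\infty(J_i)$. So there are $b_i\in C_c^\infty(J_i)$ with
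\[
c_i:=-\frac{1}{(m+1)!}\big\langle\psi^{(m+1)}\circ F,\,b_i^{m+1}\big\rangle\ne0 .
\]
Take a finite-dimensional space $L\subseteq\D$ that contains all $b_i$ and on which $DP(F)$ is onto. Near $F$ in $F+L$, the functions $P_1,\dots,P_k$ are part of a smooth coordinate system, and $\rho-\rho(F)$ vanishes where they all do. Hence
\begin{equation}\label{eq:hadamard}
\rho-\rho(F)=\sum_{l=1}^kH_lP_l
\end{equation}
near $F$, with smooth functions $H_l$.

Evaluate \eqref{eq:hadamard} at $F+\sum_is_ib_i$. As the $b_i$ have disjoint supports, \eqref{eq:increment} shows that the left-hand side is $\sum_i\{\rho(F+s_ib_i)-\rho(F)\}$. Let a superscript $[n]$ denote the homogeneous Taylor term of degree $n$ in $s\in\R^N$. We have $P_l^{[0]}=P_l^{[m+1]}=0$, so comparing terms of degree $m+1$ and using \eqref{eq:derivative} gives the polynomial identity
\begin{equation}\label{eq:strength}
\sum_{i=1}^Nc_is_i^{m+1}=\sum_{l=1}^k\sum_{n=1}^mP_l^{[n]}(s)\,H_l^{[m+1-n]}(s).
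\end{equation}
The $2km<N$ factors on the right are forms of positive degree, so they have a common zero $s\in\CC^N\setminus\{0\}$. By the product rule, the gradient of the right-hand side vanishes there. The gradient of the left-hand side vanishes only at the origin, which is a contradiction. Thus $\psi^{(m+1)}$ has finite support. Being right-continuous, $\psi$ is a spline of degree at most $m$.

\emph{Step 2: counting the knots.} Let $\alpha_1,\dots,\alpha_r$ be the knots and put $q_i=F^{-1}(\alpha_i)$. For $G\in X$, the singular support of $D\rho(G)=-\psi'\circ G$ is exactly $\{G^{-1}(\alpha_1),\dots,G^{-1}(\alpha_r)\}$. By the implicit function theorem, every element of $\ker DP(G)$ is the velocity at $G$ of a smooth curve that lies in $X$ and in a slice. Hence $D\rho(G)$ vanishes on $\ker DP(G)$, that is,
\begin{equation}\label{eq:lagrange}
D\rho(G)\in\operatorname{span}\{DP_1(G),\dots,DP_k(G)\},\qquad G\in X.
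\end{equation}

Let $b\in\ker DP(F)$, and let $(F_s)$ be such a curve in a slice $F+L$, with $F_0=F$ and velocity $b$. For each $\beta\in\D$, the map $G\mapsto DP_l(G)[\beta]$ is a polynomial of degree less than $m$ on $F+L$, and its coefficients are linear in $\beta$. The functionals $DP_l(G)$, $G\in F+L$, therefore span a finite-dimensional space of linear forms on $\D$. By \eqref{eq:lagrange}, so do the generalised functions $D\rho(F_s)$. Choosing a basis among them, we see that their singular supports all lie in one finite set. The continuous functions $s\mapsto F_s^{-1}(\alpha_i)$ are thus constant. So $F_s(q_i)=\alpha_i$ for all $s$, and $b(q_i)=0$.

It follows that the point evaluations at $q_1,\dots,q_r$ belong to the span of $DP_1(F),\dots,DP_k(F)$, and so does $\psi'\circ F$. The last is a linear combination of these point evaluations only if $\psi$ is piecewise constant. Hence $\kappa(\psi)\le k$.
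\end{proof}

The argument applied to \eqref{eq:strength} is the standard lower bound for the \emph{strength} of a form in terms of its singular locus; see \citet{AH20}.

\begin{proof}[Proof of Theorem~\ref{thm:spline}]
(i)$\Rightarrow$(iii). Let $T$ and $V$ be as in (i). Put $x=T(F_*)$, $P=\bar V(x,\cdot)$ and $X=\{F\in\F_*\mid T(F)=x\}$. For $F\in X$, the derivative $DP(F)$ is integration against a vector $\phi$ of kernels of order one, which is locally Lebesgue integrable. If $DP(F)$ were not onto on $\D$, some $\lambda\ne0$ would satisfy $\int\lambda^\top\phi(t)\,b'(t)\dd t=0$ for all $b\in\D$. Then $\lambda^\top\phi$ would be constant almost everywhere. This would give $\lambda^\top DP(F)[G-F]=0$ for all $G\in\F$, contrary to Assumption~\ref{ass:rich}. So Proposition~\ref{prop:key} applies.

(ii)$\Rightarrow$(iii). On a slice, $\bar S(x,F)$ is a polynomial in $F$. By interpolation, its coefficients are fixed linear combinations of finitely many values $\bar S(x,G)$, $G\in\F_*$. Hence $\nabla_x\bar S(x,F)$ is a polynomial of degree at most $m$ in $F$, and it is jointly continuously differentiable on slices. By Assumption~\ref{ass:score} and the implicit function theorem, $T$ is continuously differentiable on the intersection of $\F_*$ with any slice. Furthermore, $DT(F)$ differs by an invertible matrix from the derivative of $\nabla_x\bar S(x,\cdot)$ at $F$, where $x=T(F)$.

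Choose $F_0\in\F_*$ at which the rank of $DT(F_0)$ on $\D$ takes its maximal value $k'\le k$, and put $x=T(F_0)$. Let $P$ consist of $k'$ components of $\nabla_x\bar S(x,\cdot)$ such that $DP(F_0)$ is onto, and set
\[
X=\{F\in\F_*\mid T(F)=x,\ DP(F)\text{ is onto}\}.
\]
Let $F\in X$, and take a slice through $F$ that is large enough for $DP(F)$ to be onto along it. There, $T$ has constant rank $k'$ near $F$. So $\{T=x\}$ is locally a manifold of codimension $k'$ contained in the manifold $\{P=0\}$ of the same codimension. The two sets coincide with each other and with $X$ near $F$, and this passes to smaller slices. Proposition~\ref{prop:key} applies again.

(iii)$\Rightarrow$(i), (ii). Write $\rho(F)=\sum_i\mu(\{\alpha_i\})F^{-1}(\alpha_i)+\rho_c(F)$, where $\rho_c$ belongs to the continuous part $\psi_c$ of $\psi$. Suppose first that $\psi_c\ne0$. We use the functional
\[
T(F)=\big(F^{-1}(\alpha_1),\dots,F^{-1}(\alpha_r),\rho_c(F)\big)\in\A=\R^{r+1}.
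\]
Let $p_0,\dots,p_r$ be the polynomial pieces of $\psi_c$. Then $p_0(0)=0$, and $p_i(u)-p_{i-1}(u)=(u-\alpha_i)d_i(u)$ for polynomials $d_i$. For $a\in\R^r$ put
\[
R(a,F)=\int_0^\infty\big\{p_r(1)-p_r(F(t))\big\}\dd t-\int_{-\infty}^0p_0(F(t))\dd t+\sum_{i=1}^r\int_0^{a_i}(p_i-p_{i-1})(F(t))\dd t .
\]
If $a_i=F^{-1}(\alpha_i)$ for all $i$, the integrands telescope and
\[
R(a,F)=\int_\R\big\{p_r(1)\one\{t\ge0\}-\psi_c(F(t))\big\}\dd t=\rho_c(F).
\]
In the definition of $R$, replace each power $F(t)^n$, $1\le n\le m$, by $\one\{\max(y_1,\dots,y_n)\le t\}$. This gives a function $W(a,y)$ of at most linear growth in $y\in\R^m$, with $\bar W(a,F)=R(a,F)$. Therefore
\[
V(a,z,y)=\big(\one\{y_1\le a_1\}-\alpha_1,\ \dots,\ \one\{y_1\le a_r\}-\alpha_r,\ z-W(a,y)\big)^\top
\]
is a strict identification function of order $m$ for $T$. At $(a,z)=T(F)$, the derivative of $\bar V$ in a direction $b\in\D$ is
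\[
\Big(b(a_1),\dots,b(a_r),\int\psi_c'(F(t))\,b(t)\dd t\Big)^\top .
\]
This map is onto, and $F\pm\varepsilon b\in\F$ for small $\varepsilon$. So Assumption~\ref{ass:rich} holds.

For the score we adapt the construction of \citet{FZ16,FZ21}. Let $\gamma(z)=\sqrt{1+z^2}$, so that $|\gamma'|<1$ and $\gamma''>0$. Take $\lambda>0$ larger than every $\max_{[0,1]}|d_i|$, and put
\[
S(a,z,y)=\lambda\sum_{i=1}^r\big(\one\{y_1\le a_i\}-\alpha_i\big)(a_i-y_1)+\gamma'(z)\big(z-W(a,y)\big)-\gamma(z).
\]
Then
\[
\partial_{a_i}\bar S=\big(F(a_i)-\alpha_i\big)\big\{\lambda-\gamma'(z)\,d_i(F(a_i))\big\},\qquad
\partial_z\bar S=\gamma''(z)\big(z-R(a,F)\big).
\]
The factor in braces is positive. For every $z$, the unique minimiser in $a$ is thus the vector of quantiles, and at that vector the unique minimiser in $z$ is $\rho_c(F)$. The expected score is twice continuously differentiable, and its Hessian at $T(F)$ is diagonal with positive entries. On a polytope the quantiles are continuous and $R$ is jointly continuous, so $T$ is continuous. Hence Assumption~\ref{ass:score} holds.

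If $\psi_c=0$, the same argument applies with the last component of $T$ and $V$, and the terms involving $z$, omitted.
\end{proof}

\begin{corollary}\label{cor:direct}
Let $\rho$ be given by \eqref{eq:L}, let $\F$ satisfy Assumption~\ref{ass:class}, and let $m\ge1$. The following assertions are equivalent, with no further regularity conditions.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\rho$ has a strictly consistent score of order $m$.
\item $\rho$ has a strict identification function of order $m$.
\item Some kernel of order $m$ has mean zero on $\{\rho=\rho(F_*)\}$, but not on all of $\F$.
\item Either $\psi$ is a polynomial of degree at most $m$, or $\rho$ is a multiple of a quantile.
\end{enumerate}
In particular, \textup{(i)--(iii)} fail for every $m$ if $\rho$ is ES at a level $\alpha\in(0,1)$.
\end{corollary}

\begin{proof}
Assertion (iv) says that $\psi$ is a spline of degree at most $m$ with $\kappa(\psi)=1$. The construction above then gives (i) and (ii). As $\mu\neq0$, there is a $b_0\in\D$ with $D\rho(F_*)[b_0]\ne0$. In particular $\rho$ is not constant, so (ii) implies (iii). Put $x=\rho(F_*)$ and
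\[
M=\{F\in\F_*\mid\rho(F)=x,\ D\rho(F)[b_0]\ne0\}.
\]
We show that each of (iii) and (i) implies
\begin{equation}\label{eq:star}
\text{some non-zero polynomial of degree at most $m$ on $F_*+\D$ vanishes on $M$,}
\end{equation}
and that \eqref{eq:star} implies (iv).

(iii)$\Rightarrow$\eqref{eq:star}. Let $W$ be the kernel, which we may take to be symmetric. Suppose that $\bar W$ vanishes on $F_*+\D$. By homogeneity and polarisation,
\[
\int W(y)\,\beta_1(y_1)\cdots\beta_m(y_m)\dd F_*^{\otimes m}(y)=0
\]
whenever each $\beta_i$ is a constant plus an element of $\D$ with $F_*$-mean zero. Every $\beta\in\D$ is a bounded pointwise limit of such functions: take $c+\beta-c\chi_n/\int\chi_n\dd F_*$, with $c=\int\beta\dd F_*$ and cut-off functions $\chi_n\uparrow1$. So the identity holds for all $\beta_i\in\D$, and $W=0$ almost everywhere. This contradicts (iii).

(i)$\Rightarrow$\eqref{eq:star}. Let $L\subseteq\D$ be a finite-dimensional space containing $b_0$. For large $n$, the polynomial $\bar S(x+1/n,\cdot)-\bar S(x,\cdot)$ on $F_*+L$ is positive where $\rho=x$ and negative where $\rho=x+1/n$. Scale these polynomials to unit norm and pass to a convergent subsequence. Every point of $M\cap(F_*+L)$ is a limit, in the direction $b_0$, of points with $\rho=x+1/n$. So the limit polynomial vanishes on $M\cap(F_*+L)$. The least degree $d_L$ of a non-zero polynomial on $F_*+L$ with this property is therefore at most $m$.

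It remains to fit these polynomials together. Choose $L_0$ such that $d=d_{L_0}$ is maximal. For $L\supseteq L_0$, let $I_L\ne\{0\}$ be the space of polynomials of degree at most $d$ on $F_*+L$ that vanish on $M\cap(F_*+L)$. We claim that restriction from $I_L$ to $I_{L_0}$ is injective. If $Q\in I_L\setminus\{0\}$ restricts to zero, then for some $v\in L$ and $n\ge1$,
\[
Q(G+\varepsilon v)=\varepsilon^n\big\{Q_0(G)+O(\varepsilon)\big\}
\]
locally uniformly in $G\in F_*+L_0$, where $Q_0\ne0$ has degree at most $d-n$. By the implicit function theorem, each $G\in M\cap(F_*+L_0)$ is a limit of points $G_\varepsilon\in G+\R b_0$ with $G_\varepsilon+\varepsilon v\in M$. Hence $Q_0(G)=0$, contrary to $d_{L_0}=d$. This proves the claim. The images of the spaces $I_L$ form a downward directed family of non-zero subspaces of the finite-dimensional space $I_{L_0}$, so they share a non-zero element. Its preimages are unique, hence compatible, and they define the polynomial required in \eqref{eq:star}.

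\eqref{eq:star}$\Rightarrow$(iv). Take such a polynomial $Q$ of least degree. It is not constant, so some $\partial_bQ$ is non-zero. This derivative has lower degree and cannot vanish on all of $M$. Thus $X=\{F\in M\mid DQ(F)\ne0\}$ is non-empty. In every sufficiently large slice through $F\in X$, both $\{\rho=x\}$ and $\{Q=0\}$ are smooth hypersurfaces near $F$, and the first is locally contained in the second. They therefore coincide with $X$ near $F$. Proposition~\ref{prop:key} with $k=1$ gives (iv).
\end{proof}

\begin{rem}\label{rem:needed}
Assumptions~\ref{ass:rich} and \ref{ass:score} cannot simply be deleted from Theorem~\ref{thm:spline}. For reasons of cardinality there is an injective map $T\colon\F\to\R$, and it determines every functional. Let $F_x$ be the distribution with $T(F_x)=x$. Then $\int(F(t)-F_x(t))^2e^{-|t|}\dd t$ is the mean of a kernel of order two, which is both a strict identification function and a strictly consistent score for $T$.
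\end{rem}

\subsection{The class of all identification functions}

From now on, $\F$ is an arbitrary convex class. The next theorem makes \eqref{eq:class} precise. It applies to each component of an identification function separately. It is a statement about a fixed $x$, and no regularity in $x$ is asserted.

\begin{theorem}\label{thm:osband}
Let $V$ be a strict identification function of order $m$ for $T\colon\F\to\A\subseteq\R^k$, and let it be rich at $x\in T(\F)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a kernel $g$ with $\bar g>0$ on $\F$ such that a kernel $W$ of any order has mean zero on $\{T=x\}$ if and only if there are kernels $h_1,\dots,h_k$ with
\[
\bar g(F)\,\bar W(F)=\sum_{l=1}^k\bar h_l(F)\,\bar V_l(x,F)\qquad\text{for all }F\in\F.
\]
\item There are finitely many kernels $W_1,\dots,W_N$ such that a kernel $W$ of any order has mean zero on $\{T=x\}$ if and only if $\bar W=\sum_i\bar h_i\bar W_i$ on $\F$ for some kernels $h_i$. If $k=1$, one can take $N=1$.
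\end{enumerate}
\end{theorem}

Let $\U$ be the algebra of the means of all kernels. Put $P=\bar V(x,\cdot)$ and $X=\{F\in\F\mid T(F)=x\}$, and let $I\subseteq\U$ be the ideal of elements that vanish on $X$. The algebra $\U$ is in general not Noetherian, so Hilbert's basis theorem does not apply to $I$ directly. We need two lemmas.

\begin{lemma}\label{lem:local}
Let $F\in X$. For every sufficiently large polytope $\Delta\ni F$, the derivative $DP(F)$ has rank $k$ along $\aff\Delta$, and $F$ is a limit of points of $X\cap\ri\Delta$. Every $Q\in I$ vanishes near $F$ on the manifold $\{P=0\}\cap\aff\Delta$. Moreover, $DQ(F)$ is a linear combination of $DP_1(F),\dots,DP_k(F)$ on $E_0$.
\end{lemma}

\begin{proof}
By richness, once $\Delta$ contains a suitable finite set, its image under the affine map $G\mapsto DP(F)[G-F]$ has the origin in its interior. The rank is then $k$, and $\{P=0\}\cap\aff\Delta$ is a connected real analytic manifold in a suitable neighbourhood of $F$. Affine maps send relative interiors of convex sets onto relative interiors. So $DP(F)[G-F]=0$ for some $G\in\ri\Delta$. A curve $F+s(G-F)+o(s)$ in the manifold lies in $\ri\Delta$ for small $s>0$. Thus $Q$ vanishes on a non-empty open subset of the manifold, and by analyticity on all of it. Hence $DQ(F)$ vanishes on those directions of $\aff\Delta$ that lie in $\ker DP(F)$. Every element of $E_0$ is a direction of some polytope, which gives the last claim.
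\end{proof}

\begin{lemma}\label{lem:free}
The algebra $\U$ is a polynomial ring over $\R$ in a possibly infinite set of variables.
\end{lemma}

\begin{proof}
We use the following result of \citet[Section~2]{ESS19}. Let $\mathcal R=\bigoplus_{n\ge0}\mathcal R_n$ be a commutative graded algebra, where $\mathcal R_0$ is a field of characteristic zero, and put $\mathcal R_+=\bigoplus_{n\ge1}\mathcal R_n$. Suppose that for every non-zero homogeneous $f\in\mathcal R_+$ there is a homogeneous derivation $\partial$ of negative degree with $\partial f\ne0$. Then $\mathcal R$ is the polynomial ring in any set of homogeneous elements that forms a basis of $\mathcal R_+/\mathcal R_+^2$.

Let $\mathcal R_n$ consist of the functions $\nu\mapsto\int W\dd\nu^{\otimes n}$ on the linear span of $\F$, where $W$ is a kernel of order $n$. Directional derivatives are derivations of degree $-1$, and Euler's identity $\partial_\nu f(\nu)=nf(\nu)$ verifies the hypothesis. The total mass $e(\nu)=\nu(\O)$ is a non-zero element of $\mathcal R_1$, so it can be chosen as one of the variables. Restriction to $\F$ maps $\mathcal R$ onto $\U$. Suppose that $\sum_{i\le n}f_i$, with $f_i\in\mathcal R_i$, vanishes on $\F$. Then the form $\sum_if_ie^{n-i}$ vanishes on $\aff\F=\{e=1\}$, and hence identically. The kernel of the restriction is thus generated by $e-1$, and $\U$ is the polynomial ring in the other variables.
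\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:osband}]
By Lemma~\ref{lem:free}, the components of $P$ lie in a subring $\B=\R[\xi_1,\dots,\xi_p]$ generated by finitely many of the variables. Write $(P)$ for the ideal they generate in $\B$. Let $F\in X$. By the chain rule, the Jacobian of $P$ with respect to $\xi$ has rank $k$ at the point $\xi(F)\in\R^p$. The local ring of $\B/(P)$ at this point is therefore regular, and in particular a domain. This means that
\[
\mathfrak q_F=\{Q\in\B\mid sQ\in(P)\text{ for some }s\in\B\text{ with }s(F)\ne0\}
\]
is a prime ideal of $\B$. Since $\U$ is a polynomial ring over $\B$, the ideal $\mathfrak p_F=\mathfrak q_F\,\U$ is also prime. Its elements vanish at $F$. We claim that
\begin{equation}\label{eq:ideal}
I=\bigcap_{F\in X}\mathfrak p_F .
\end{equation}

The inclusion $\supseteq$ is clear. For the other one, suppose that $Q\in I\setminus\mathfrak p_F$ for some $F\in X$. Choose $\nu_1,\dots,\nu_k\in E_0$ with $DP_l(F)[\nu_i]=\delta_{il}$, and put
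\[
\ell_l(G)=DP_l(F)[G-F],\qquad\pi(G)=G-\sum_{l=1}^k\ell_l(G)\nu_l .
\]
Then $\ell_l\in\U$ and $\partial_{\nu_i}\ell_l=\delta_{il}$, and $\pi$ is invariant under translations along the $\nu_i$. Let $\U_0$ be the subalgebra of $\U$ annihilated by all $\partial_{\nu_i}$. For $R\in\U$, Taylor's formula in these $k$ directions gives the finite sums
\begin{equation}\label{eq:taylor}
R\circ\pi=\sum_\beta\frac{(-\ell)^\beta}{\beta!}\,\partial^\beta R,\qquad
R=\sum_\beta\frac{\ell^\beta}{\beta!}\,(\partial^\beta R)\circ\pi,
\end{equation}
where $\beta$ runs through multi-indices. The first formula shows that $R\circ\pi\in\U_0$. The second then shows that $\U=\U_0[\ell_1,\dots,\ell_k]$, with $\partial_{\nu_i}$ acting as $\partial/\partial\ell_i$.

Let $K$ be the field of fractions of $\U/\mathfrak p_F$, and let $K_0$ be the subfield generated by the image of $\U_0$. The generators $\ell_1,\dots,\ell_k$ of $K$ over $K_0$ satisfy the $k$ polynomial equations $P_l=0$. The Jacobian determinant $\det(\partial_{\nu_i}P_l)$ equals one at $F$, so it is non-zero in $K$. Hence every $K_0$-derivation of $K$ vanishes, and $K$ is algebraic over $K_0$. Clearing denominators in the minimal polynomial of the non-zero element $Q$ of $K$, we obtain
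\[
c_0+c_1Q+\dots+c_nQ^n\in\mathfrak p_F,\qquad c_i\in\U_0,\quad c_0\ne0 .
\]
Take a polytope $\Delta$ as in Lemma~\ref{lem:local}, so large that the $\nu_i$ are directions of $\aff\Delta$ and $c_0$ is not identically zero on $\Delta$. On the manifold $\{P=0\}\cap\aff\Delta$, both $Q$ and each element of $\mathfrak p_F$ vanish near $F$. Hence so does $c_0$. But $c_0$ is invariant under translations along the $\nu_i$, and these translates of the manifold fill a neighbourhood of $F$ in $\aff\Delta$. So $c_0$ vanishes on $\Delta$. This contradiction proves \eqref{eq:ideal}.

An element of $\U$ lies in $\mathfrak p_F$ if and only if its coefficients, as a polynomial over $\B$, lie in $\mathfrak q_F$. Thus $I=J\,\U$ with $J=\bigcap_{F\in X}\mathfrak q_F$. Hilbert's basis theorem for $\B$ now gives (ii). If $k=1$, each $\mathfrak q_F$ is generated by an irreducible factor of $P$, and $J$ is generated by the product of the distinct factors that occur.

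For (i), let $s_1,\dots,s_n$ generate the ideal $\{s\in\B\mid sJ\subseteq(P)\}$. This ideal contains $P_1,\dots,P_k$. For each $F\in X$ it also contains an element that is non-zero at $F$, because $J\subseteq\mathfrak q_F$ is finitely generated. Hence the $s_i$ have no common zero in $\F$. The element $\bar g=\sum_is_i^2$ is positive on $\F$ and satisfies $\bar gI\subseteq(P)\,\U$. The converse implication in (i) follows from $\bar g>0$.
\end{proof}

\begin{rem}
If $m=1$, then $\ell=P$ and $\pi$ maps onto the affine space $\{P=0\}$. So $Q\circ\pi=0$ for $Q\in I$, by Lemma~\ref{lem:local}. For $W$ of order $n$, formula \eqref{eq:taylor} then gives (i) with $g=1$ and $h$ of order $n-1$. This is the form of the result of \citet{H77}, and for $n=1$ it is the integrated identity of \citet{DFZ24}. In general the factor $g$ cannot be omitted. On the class of distributions with finite mean $M_1$, the function $\bar V(x,\cdot)=(1+M_1^2)(M_1-x)$ is strict and rich, but it does not divide $M_1-x$ in $\U$.
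\end{rem}

\subsection{Exchanging observations for reports}

\begin{theorem}\label{thm:moments}
Let $T\colon\F\to\A\subseteq\R^k$ have a strict identification function of order $m$ satisfying Assumption~\ref{ass:rich}. The following assertions are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $T$ is determined by a functional of some finite dimension $j$ that has a strict identification function of order one.
\item There is an $N$ such that, for every $x\in T(\F)$, there are an $\F$-integrable map $\phi_x\colon\O\to\R^N$ and a real algebraic set $Z_x\subseteq\R^N$ with
\[
T(F)=x\iff\bar\phi_x(F)\in Z_x\qquad\text{for all }F\in\F.
\]
\end{enumerate}
If \textup{(i)} holds, one can take $N=km^k\binom{m-1+k+2j}{m-1}$.
\end{theorem}

\begin{proof}
Suppose that (ii) holds, and put $\Gamma(F)=(T(F),\bar\phi_{T(F)}(F))$. If $(x,z)\in\Gamma(\F)$, then $z\in Z_x$, so $\bar\phi_x(F)=z$ is equivalent to $\Gamma(F)=(x,z)$. Thus $(0,\phi_x(y)-z)$ is a strict identification function for $\Gamma$ on the action domain $\Gamma(\F)$, and (i) follows.

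Now let $\Gamma$ be a functional as in (i), with strict identification function $U$. Fix $x\in T(\F)$ and define $P$, $X$ and $I$ as before. We first show that the space
\[
\mathcal L=\operatorname{span}\{DP_l(F)\mid F\in X,\ 1\le l\le k\}
\]
of linear forms on $E_0$ has dimension at most $N$. Finitely many independent forms $DP_{l_i}(F_i)$ remain independent along a sufficiently large polytope $\Delta$. By Lemma~\ref{lem:local} and continuity, we may move the $F_i$ into the set $M$ of points of $X\cap\ri\Delta$ at which $DP$ has rank $k$ along $\aff\Delta$. We identify $\aff\Delta$ with $\R^n$. It suffices to bound the dimension spanned by the gradients $\nabla P_l(F)$, $F\in M$.

For $F\in M$, the set $\{G\in\aff\Delta\mid\bar U(\Gamma(F),G)=0\}$ is an affine subspace through $F$ of codimension at most $j$, and $P$ vanishes on it near $F$. The Hessian of $P_l$ at $F$ therefore vanishes as a bilinear form on a subspace of codimension at most $j$. So its rank is at most $2j$.

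By B\'ezout's inequality, the complex variety $\{P=0\}\subseteq\CC^n$ has at most $m^k$ irreducible components. Each $F\in M$ lies on exactly one component $C$. This component has codimension $k$, and the points of $M$ near $F$ are Zariski dense in it, since $F$ is a real point with a Jacobian of full rank. Hence the Hessian of $P_l$ has rank at most $2j$ on all of $C$.

Choose a smooth point of $C$ at which the restriction of $\nabla P_l$ to $C$ has its maximal rank $s\le2j$. Through this point, take the affine subspace $\Lambda$ spanned by a complement of the tangent space and by $s$ tangent vectors with independent images. Then $\dim\Lambda\le k+2j$. By the constant rank theorem, $\nabla P_l(C\cap\Lambda)$ contains the image of a neighbourhood of the point in $C$. A linear form that vanishes on $\nabla P_l(\Lambda)$ therefore vanishes on $\nabla P_l(C)$, by irreducibility. On $\Lambda$, the map $\nabla P_l$ is polynomial of degree at most $m-1$ in at most $k+2j$ variables. Its values thus span a space of dimension at most $\binom{m-1+k+2j}{m-1}$. Summing over $l$ and $C$ gives $\dim\mathcal L\le N$.

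Let $\phi$ be a vector of kernels of order one that represents a basis of $\mathcal L$, and put $E_1=\{\nu\in E_0\mid\int\phi\dd\nu=0\}$. For $Q\in I$ and $F\in X$, Lemma~\ref{lem:local} gives $DQ(F)\in\mathcal L$. Hence $\partial_\nu I\subseteq I$ for all $\nu\in E_1$. By iteration and Taylor's formula,
\begin{equation}\label{eq:cylinder}
P(F+\nu)=0\qquad\text{for all }F\in X,\ \nu\in E_1 .
\end{equation}
The components of $\phi$ are independent on $E_0$, so there is an affine map $\sigma$ into $\aff\F$ with $\bar\phi(\sigma(z))=z$ for all $z$. The set
\[
Z_x=\{z\mid P(\sigma(z)+\nu)=0\text{ for all }\nu\in E_1\}
\]
is algebraic. Since $F-\sigma(\bar\phi(F))\in E_1$ for every $F\in\F$, equation \eqref{eq:cylinder} and strictness show that $F\in X$ if and only if $\bar\phi(F)\in Z_x$. Adding zero components to $\phi$, if necessary, gives (ii).
\end{proof}

\begin{thebibliography}{99}
\small

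\bibitem[Ananyan and Hochster(2020)]{AH20}
Ananyan, T. and Hochster, M. (2020). Small subalgebras of polynomial rings and Stillman's conjecture. \emph{Journal of the American Mathematical Society}, 33:291--309.

\bibitem[Casalaina-Martin et~al.(2017)]{CFMW17}
Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017). Multi-observation elicitation. \emph{Proceedings of the Conference on Learning Theory}, PMLR 65.

\bibitem[Dimitriadis et~al.(2024)]{DFZ24}
Dimitriadis, T., Fissler, T., and Ziegel, J. (2024). Osband's principle for identification functions. \emph{Statistical Papers}, 65:1125--1132. arXiv:2208.07685.

\bibitem[Erman et~al.(2019)]{ESS19}
Erman, D., Sam, S.~V., and Snowden, A. (2019). Big polynomial rings and Stillman's conjecture. \emph{Inventiones Mathematicae}, 218:413--439.

\bibitem[Fissler and Ziegel(2016)]{FZ16}
Fissler, T. and Ziegel, J.~F. (2016). Higher order elicitability and Osband's principle. \emph{Annals of Statistics}, 44:1680--1707.

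\bibitem[Fissler and Ziegel(2021)]{FZ21}
Fissler, T. and Ziegel, J.~F. (2021). On the elicitability of range value at risk. \emph{Statistics \& Risk Modeling}, 38:25--46.

\bibitem[Frongillo and Kash(2021)]{FK21}
Frongillo, R. and Kash, I.~A. (2021). Elicitation complexity of statistical properties. \emph{Biometrika}, 108:857--879.

\bibitem[Han et~al.(2025)]{HWW25}
Han, X., Wang, R., and Wu, Q. (2025). Higher-order Gini indices: An axiomatic approach. Preprint.

\bibitem[Hoeffding(1977)]{H77}
Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. \emph{Annals of Statistics}, 5:278--291.

\bibitem[Jia(2026)]{J26}
Jia, J. (2026). An unbounded gap between identification and identifiable elicitation: Central moments. Preprint, arXiv:2610.24009.

\bibitem[Kou and Peng(2016)]{KP16}
Kou, S. and Peng, X. (2016). On the measurement of economic tail risk. \emph{Operations Research}, 64:1056--1072.

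\bibitem[Lambert et~al.(2008)]{LPS08}
Lambert, N.~S., Pennock, D.~M., and Shoham, Y. (2008). Eliciting properties of probability distributions. \emph{Proceedings of the 9th ACM Conference on Electronic Commerce}, 129--138.

\bibitem[Nolde and Ziegel(2017)]{NZ17}
Nolde, N. and Ziegel, J.~F. (2017). Elicitability and backtesting: Perspectives for banking regulation. \emph{Annals of Applied Statistics}, 11:1833--1874.

\bibitem[Wang and Ziegel(2015)]{WZ15}
Wang, R. and Ziegel, J.~F. (2015). Elicitable distortion risk measures: A concise proof. \emph{Statistics \& Probability Letters}, 100:172--175.

\bibitem[Ziegel(2016)]{Z16}
Ziegel, J.~F. (2016). Coherence and elicitability. \emph{Mathematical Finance}, 26:901--918.

\end{thebibliography}

\end{document}
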